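# Conservatism and Complexity of Modular Overflow Verification for Guard-Free Affine Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular analysis replaces each procedure of a program by an input/output summary. Roozbehani, Megretski and Feron proposed it as a way to scale the verification of numerical software, and asked what it gains and what it loses. We answer this for programs with affine assignments, recursion, private variables and nondeterministic branching, but no tests on numerical variables.

If the variables stay below some $K$ under unit disturbances, polytopic summaries prove every overflow limit above the true one. Suppose the program also has a stability margin $\gamma$, measured along the flow of data. Then summaries of relative accuracy of order $\varepsilon\gamma^2/\log^2(K/\gamma\varepsilon)$, rounded to logarithmically many bits, lose only a factor $1+\varepsilon$, however many calls are made. For a fixed number of variables per procedure, this yields a certified $(1+\varepsilon)$-approximation of the overflow bound in time polynomial in the program size, the word length $\log K$, $1/\gamma$ and $1/\varepsilon$. Without the margin, a factor-two version of the problem is EXPTIME-complete with seven variables per procedure. It remains PSPACE-hard under a constant real gain margin.

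**Keywords:** Software Verification, Lyapunov Invariants, Modular Analysis, Approximation Schemes.

## I. Introduction

Numerical software is assembled from procedures. A verification method that expands every call cannot scale, since the expanded program may be exponentially large, or infinite. In their framework of Lyapunov invariants, Roozbehani, Megretski and Feron [1] therefore suggested describing each procedure by a relation between its inputs and outputs, with its private variables eliminated. They carried this out on one example, and left the general study of its scalability and conservatism open.

The difficulty is that a summary of manageable size is approximate, and its error is incurred again at every call. A caller may subtract the result from a variable that it has kept, which turns a small relative error into a large one. An execution may contain any number of such calls.

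### A. Overview of Existing Methods

*1) Formal Methods:* Procedure summaries go back to Sharir and Pnueli [2], and their finite-state theory is well understood [3]. Applied to machine numbers, that theory has a cost exponential in the word length. Müller-Olm and Seidl [4] compute all affine equalities of affine programs by summarizing a procedure with the span of its transfer matrices. Seidl, Flexeder and Petter [5] obtain inequalities from convex sets of transfer matrices, and we use their form of summary. Convergence of such analyses is usually forced by widening [6], with no bound on the loss. With linear tests on the variables, even the existence of polyhedral invariants is undecidable [7].

*2) System Theoretic Methods:* Arbitrarily accurate invariant approximations of the reachable set are known for stable linear systems [8] and for switching constrained by a finite graph [9]. Polytope iterations approximate the joint spectral radius in fixed dimension [10]. These models have no calls. Bilinear recursions have been studied through invariant polytopes and exponential growth rates [11]–[13]. A growth rate per executed step does not settle the question of overflow here, because a variable saved during a long call does not decay.

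To our knowledge, the results below are the first quantitative guarantees on the precision of modular overflow analysis for recursive programs with private variables. They concern the guard-free affine model of Section II.

1. **Conservatism** (Section III). We bound the accuracy that summaries need in order to lose at most a factor $1+\varepsilon$. It is inverse polynomial in the disturbance bound $K$ in general, and inverse polynomial in $\log K$ under a fixed stability margin. Section V shows that both bounds are close to optimal.
2. **Scalability** (Section IV-A). A simple iteration finds certificates of any prescribed precision. With a stability margin and a fixed number of variables per procedure, it is a fully polynomial approximation scheme.
3. **Limitations** (Section IV-B). Without the margin, no method can be polynomial in the program size and word length.

The main idea is to treat the inflation of the summaries as a variable. Negative inflation only mixes true executions, and Chebyshev's inequality extrapolates from there to positive inflation. A related use of polynomial inequalities bounds the influences of bounded functions on the cube [14].

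## II. Dynamical System Models of Modular Programs

Throughout, $|\cdot|$ is the largest absolute value of an entry of a vector or matrix, and $\mathbb B$ is its real unit ball.

### A. Modular Graph Models

**Definition 1.** A *program* $\mathcal P$ is a finite set of modules. A module $q$ is a finite directed graph with an entry node $\mathrm{in}(q)$ and an exit node $\mathrm{out}(q)$. At node $j$ the variables form a *frame* $x\in\mathbb R^{n_j}$, where $1\le n_j\le n$. There are two kinds of edges.

- An *assignment* $(i,j)$, labeled $(A,b)$, replaces $x$ by $Ax+b$.
- A *call* $(i,j)$, labeled by a module $q$, splits the frame as $x=(a,s)$. The private part $s$, which may be empty, is saved on a stack. Control moves to $\mathrm{in}(q)$ with the frame $a=\pi x$. From $\mathrm{out}(q)$ with frame $y$, control may *return* to $j$ with frame $(y,s)$.

An *execution* is a finite sequence of steps. The first step creates the frame $0$ at the entry of the main module. Each later step is an assignment, a call or a return. Any outgoing edge may be taken.

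We assume that the main module is never called and that every other module is called in some execution. Unused modules can be removed in polynomial time [3]. For rational data, $L$ denotes the bit size of $\mathcal P$.

**Remarks**

- Bounded inputs, fixed-point errors and interval coefficients are represented by parallel edges, one for each vertex of the uncertainty set. Interval coefficients cover the usual abstractions of floating-point errors and saturation. Vertices suffice because each frame is affine in the label of each step separately.
- Finite-valued variables can be encoded in the nodes. Replacing a numerical test by a nondeterministic choice is sound, but our precision guarantees then refer to the resulting abstraction.

### B. Specifications and Stability

The *overflow bound* $M^*$ is the supremum of $\max(1,|x|)$ over all frames of all executions. The floor of $1$ fixes a unit, such as the quantization step.

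To define robustness, let step $t$ produce the frame
$$z(t)\,\big(x^++u(t)\big),\qquad |u(t)|\le1, \tag{1}$$
where $x^+$ is the frame that it would otherwise produce. The disturbances $u(t)$ may be complex. Variables on the stack are not affected.

**Definition 2.** Suppose that $|x|\le K$ for all frames, all executions and all disturbances. We call $\mathcal P$

- *$K$-bounded* if this holds for $z(t)\equiv1$;
- *$K$-bounded with gain margin $g$* if it holds for all real sequences $z(t)\in[1-g,1+g]$;
- *$(K,\rho)$-stable*, where $1<\rho\le2$, if it holds for every complex constant $z(t)\equiv z$ with $|z|\le\rho$. The *stability margin* is $\gamma=\ln\rho$.

For a linear filter, the last notion is the classical requirement that the poles lie inside the disc of radius $1/\rho$. In general it expresses exponential decay along the flow of data, with the clock of a variable stopped while it is saved. In two broad classes it follows from a real condition.

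**Proposition 1.** Suppose that no call saves variables, or that all matrices $A$ are entrywise nonnegative. If the frames in (1) stay within $K$ for the single real value $z=\rho\in(1,2]$, then $\mathcal P$ is $((1+\bar b)K,\rho)$-stable, where $\bar b=\max|b|$. Every $K$-bounded program in these classes has a positive stability margin.

All proofs are given in the Appendix.

## III. Modular Invariants as Behavior Certificates

### A. Summaries

To each node $j$ we attach a set $R_j$ of frames. Outside the main module, we also attach a set $S_j$ of affine maps from the argument of the module to the frame at $j$. The map $a\mapsto Xa+e$ is identified with the matrix $[X\ e]$. Consider the rules
$$
\begin{array}{ll}
\text{initially:}& 0\in R_{\mathrm{in}(\mathrm{main})},\qquad \mathrm{id}\in S_{\mathrm{in}(q)};\\[2pt]
\text{assignment }(i,j):& x\in R_i\Rightarrow Ax+b\in R_j,\qquad f\in S_i\Rightarrow Af+b\in S_j;\\[2pt]
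\text{call }(i,j)\text{ of }q:& x\in R_i\Rightarrow \pi x\in R_{\mathrm{in}(q)},\\
& x\in R_i,\ f'\in S_{\mathrm{out}(q)}\Rightarrow (f'\oplus\mathrm{id})(x)\in R_j,\\
& f\in S_i,\ f'\in S_{\mathrm{out}(q)}\Rightarrow (f'\oplus\mathrm{id})\circ f\in S_j,
\end{array}\tag{2}
$$
where $(f'\oplus\mathrm{id})(a,s)=(f'(a),s)$. Every conclusion is affine in each premise separately.

**Definition 3.** A *modular invariant* is a family of convex sets closed under (2). Its *bound* is the supremum of $\max(1,|x|)$ over $x\in\bigcup_jR_j$.

**Proposition 2.** The bound of a modular invariant is at least $M^*$. If the sets are convex hulls of finitely many points, it suffices to check (2) on those points.

A caller sees $q$ only through its *summary* $S_{\mathrm{out}(q)}$, which is the same at every call site. In the language of [1], the call becomes a set-valued transition label. If $R_j=\{\sigma_j\le0\}$, the functions $\sigma_j$ form a node-wise Lyapunov invariant with $\theta=\mu=0$, relative to the invariant sets $R_j$.

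### B. The Conservatism of Approximate Summaries

Write $C=(C_\nu)$ for the whole family of sets $R_j,S_j$. Let $F_\nu(C)$ be the set of conclusions for the index $\nu$ that follow from premises in $C$ by one rule. The *inflation* of a convex set $G$ is
$$G^\eta=(1+\eta)G-\eta G .$$
It moves each supporting hyperplane outward by $\eta$ times the width of $G$ in that direction, which is the notion of accuracy used for kernels of point sets [15]. It contains every dilation of $G$ by $1+\eta$ about one of its points.

**Definition 4.** An analysis is *$(\eta,\delta)$-accurate* if it starts from empty sets and repeatedly replaces some $C_\nu$ by a subset of
$$\operatorname{conv}\Big(C_\nu\cup\big(\operatorname{conv}F_\nu(C)+\delta\mathbb B\big)^\eta\Big).$$

The sets may be polytopes, polynomial sublevel sets or anything else. The number and order of the updates are arbitrary.

**Theorem 1. Conservatism of Modular Analysis.** Let $0<\varepsilon\le1$ and $\delta\le\varepsilon/(32nK^2)$. Assume one of the following:

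(a) $\mathcal P$ is $K$-bounded and $\eta\le\varepsilon/(128nK^4)$.

(b) $\mathcal P$ is $(K,\rho)$-stable and
$$\eta\le\frac{\varepsilon}{16H^2},\qquad H=\Big\lceil\frac2\gamma\ln\frac{32K^2}{\gamma\varepsilon}\Big\rceil. \tag{3}$$

Then, at every stage of every $(\eta,\delta)$-accurate analysis,
$$R_j\subseteq(1+\varepsilon)M^*\,\mathbb B\qquad\text{and}\qquad S_j\subseteq4K^2\,\mathbb B .$$

The obvious estimate compounds a factor $1+2\eta$ once per executed step, and is useless for long executions. The accuracy in (3) has no separate dependence on the program size, the number of calls, the recursion depth or the number of variables. The condition on $\delta$ asks only for $O(\log(2nK/\varepsilon))$ bits of precision.

## IV. Computation of Modular Invariants

### A. An Approximation Scheme

Choose $\eta$ and $\delta$ to be powers of $1/2$ that satisfy Theorem 1 and are within a constant factor of its limits. Maintain finite sets $W_\nu$, initially empty, and put
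$$G_\nu=\operatorname{conv}W_\nu+\tfrac\delta2\mathbb B,\qquad C_\nu=G_\nu^\eta .$$
The polytope $C_\nu$ is generated by the points $(1+\eta)v-\eta v'$, where $v$ and $v'$ are corners of the boxes $w+\frac\delta2\mathbb B$, $w\in W_\nu$.

**Algorithm.** While some rule, applied to generators, has a conclusion $y\notin C_\nu$, round $y$ to the nearest point of the grid of mesh $\delta/2$ and add that point to $W_\nu$.

Each membership test is a linear program. Whenever the algorithm stops, its output is a modular invariant. Its soundness therefore does not depend on any hypothesis about $\mathcal P$.

**Theorem 2. Completeness and Scalability.** Let $\mathcal P$ have rational data and let $0<\varepsilon\le1$. In each of the following cases, the algorithm returns a modular invariant whose bound lies in $[M^*,(1+\varepsilon)M^*]$.

(a) If $\mathcal P$ is $K$-bounded, it uses $L^{O(1)}(2nK/\varepsilon)^{O(n^2)}$ bit operations.

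(b) If $\mathcal P$ is $(K,\rho)$-stable, it uses $L^{O(1)}(H/\varepsilon)^{O(n^2)}$ bit operations. For fixed $n$, this is polynomial in $L$, $\log K$, $1/\gamma$ and $1/\varepsilon$.

Part (a) is a converse theorem. If bounded disturbances cannot drive the program to infinity, every limit above $M^*$ has a modular proof with one polytopic summary per procedure.

**Remark.** The restriction on $n$ in (b) is needed unless P = NP. Given an integer $n\times n$ matrix $A$, a program with $O(n)$ steps can choose a sign vector, multiply it by $A$, change signs at will, and add the entries. It is $(K,2)$-stable with $\log K$ polynomial in its size. Its overflow bound is $\max(1,\|A\|_{\infty\to1})$, and this norm is MAX SNP-hard to approximate [16].

### B. Limitations

The *overflow problem* takes a rational program and an integer $M$ in binary. It asks to distinguish *safe* instances, which are $M$-bounded, from *unsafe* instances, which have $M^*\ge2M$.

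**Theorem 3. Complexity of the Overflow Problem.**

(a) The problem is EXPTIME-complete, already for $n=7$.

(b) It is PSPACE-hard for $n=6$, even if there are no loops or recursion and safe instances are $M$-bounded with gain margin $1/25$.

(c) If $n$ is fixed and safe instances are $(M,\rho)$-stable for a given $\rho$, it is solvable in time polynomial in $L$, $\log M$ and $1/\gamma$.

By the time hierarchy theorem, part (a) unconditionally rules out replacing $K$ by $\log K$ in Theorem 2(a). Part (b) shows that a real gain margin cannot take the place of the complex disc, unless P = PSPACE.

## V. Case Studies

### A. A Program That Amplifies the Error of a Summary

Let $A_0$ be a module with a scalar argument, a scalar result and no offsets. Define

```
A[l+1](x):  y  = A[l](x);         /* x is saved */
            y' = A[l](x - y);     /* y is saved */
            return 0.75*(y + y');
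```

The program $\mathcal P_k$ calls $A_k$ on the argument $1$. If the two inner calls multiply their arguments by the gains $p$ and $p'$, the outer call has gain
$$\tfrac34\big(1-(1-p)(1-p')\big). \tag{4}$$
Gains in $[0,1]$ stay there, whereas negative gains grow.

**Proposition 3.** Let $A_0$ multiply by either $0$ or $1/2$. Then $\mathcal P_k$ has $n=2$ and $M^*=1$, and is $2^{O(k)}$-bounded with gain margin $1/25$. Inflating the summary of $A_0$ by $\eta$ forces a bound of at least $(3/2)^k\eta/2$.

Thus Theorem 1(a) is optimal up to the exponent of $K$.

### B. A Program That Attains the Quadratic Loss

**Proposition 4.** For each $h\ge2$ there is a $(K,2)$-stable program, with $n=2h+2$ and $\log K=O(h\log h)$, in which inflating one summary by $\eta\le1/(10h^2)$ forces a bound of at least $(1+0.4h^2\eta)M^*$.

For fixed small $\varepsilon$, these programs have $H=O(h\log h)$. Among bounds independent of $n$, the factor $H^2$ in (3) is therefore optimal up to $\log^2H$.

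## VI. Concluding Remarks

For guard-free affine programs that tolerate bounded disturbances, modular analysis can be made arbitrarily precise. With a fixed number of variables per procedure, its cost is polynomial in the word length under a fixed stability margin, and the problem is provably intractable without one. The exponent $O(n^2)$ makes the algorithm mainly a theoretical one. Theorem 1, however, applies to any representation of the summaries, including those produced by semidefinite programming.

We have not treated numerical tests or polynomial assignments. The exact complexity under a constant gain margin, between PSPACE and EXPTIME, remains open.

## Appendix: Proofs

For a fixed execution and fixed factors $z(t)$, each frame is affine in the disturbance $u$. Comparing $u$ with $-u$ shows that if the frames stay within $K$, then the part linear in $u$ is at most $K\sup_t|u(t)|$. We use this repeatedly.

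**Proof of Proposition 1.** The part linear in $u$ has the form $\sum_s\Phi_z(t,s)u(s)$. In the first class, each entry of $\Phi_z$ is a monomial in $z$. In the second, it is a polynomial with nonnegative coefficients. In both, its modulus on $|z|\le\rho$ is largest at $z=\rho$. The sums of moduli along a row, over all $s$, are therefore at most $K$ on the whole disc. Treating the offsets as additional disturbances gives the first claim.

Now let $\mathcal P$ be $K$-bounded and $z=1+1/(2K)$. A scaled run is an unscaled run with the additional disturbance $(1-1/z)x(t)$. Its largest frame norm $m$ satisfies $m\le K+m/2$. Hence $m\le2K$, and the first claim applies. ∎

**Proof of Proposition 2.** We use induction on the number of steps. The claim is that the current frame lies in $R_j$ and, outside the main module, that the map from the current argument to this frame lies in $S_j$. If the last step is a return, split the execution at the matching call and use the last two rules. The other cases are immediate. The second statement follows from separate affinity. ∎

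Put $\delta_0=\varepsilon/(16nK^2)$. A *perturbed derivation* is a finite tree of applications of (2) in which each conclusion $v$, including the initial ones, is replaced by $z(v+\Delta)$. Here $\Delta\in\delta_0\mathbb B$ may vary from one application to another. The value of the derivation is a polynomial in $z$ with real vector or matrix coefficients.

**Lemma 1.** Fix $z$ with $|z|\ge1$, and suppose that the frames in (1) stay within $K$ for $z(t)\equiv z$. Then every perturbed derivation has a value of norm at most $2K^2$. If $z=1$ and the value is a frame, its norm is at most $M^*+\varepsilon/8$.

*Proof.* A derivation for $R_j$ describes an execution, with one step per rule. The two binary rules are return steps, and the rule $\mathrm{id}\in S_{\mathrm{in}(q)}$ is the call step of a completed call.

The value is the last frame of this execution under (1). For an $R$-rule the disturbance is $\Delta$. For an $S$-rule it is the affine map $\Delta$ evaluated at the argument passed to the current module, which is part of an earlier frame. If all earlier frames are within $K$, the disturbance is at most
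$$\delta_0(1+nK)\le\varepsilon/(8K)\le1 .$$
By induction on time, all frames are within $K$. For $z=1$ they differ from the undisturbed frames by at most $K\cdot\varepsilon/(8K)=\varepsilon/8$.

Next let $f(a)=Xa+e$ be a value for $S_j$. Take an execution that ends just before a call of this module, and disturb only its last step. The argument then ranges over $a_0+zv$, where $|a_0|\le K$ and $v$ is arbitrary with $|v|\le1$. Continue with the steps described by the derivation. The same induction gives $|f(a_0+zv)|\le K$. Hence $|Xv|\le K$ whenever $|v|\le1$, and $|e|\le|f(a_0)|+|Xa_0|\le K+K^2$. ∎

**Proof of Theorem 1.** (a) Let $E_\nu$ be the convex hull of the values at $z=1$ of the perturbed derivations for $\nu$. By separate affinity, $\operatorname{conv}F_\nu(E)+\delta_0\mathbb B\subseteq E_\nu$.

Suppose that $C\subseteq E$, and let $G=\operatorname{conv}F_\nu(C)+\delta\mathbb B$. By Lemma 1, $G\subseteq2K^2\mathbb B$, so $G^\eta\subseteq G+4K^2\eta\mathbb B$. Since $\delta+4K^2\eta\le\delta_0$, we obtain $G^\eta\subseteq E_\nu$. The analysis therefore never leaves $E$, and Lemma 1 gives the claim.

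(b) Introduce a second indeterminate $\xi$. Let $\mathcal G_\nu$ and $\mathcal V_\nu$ be the smallest convex sets of vector or matrix polynomials in $(z,\xi)$ such that

- $z(y+\Delta)\in\mathcal G_\nu$ whenever $y\in F_\nu(\mathcal V)$ and $\Delta\in\delta\mathbb B$;
- $(1+\xi)y-\xi y'\in\mathcal V_\nu$ whenever $y,y'\in\mathcal G_\nu$.

Convex combinations here have constant coefficients. By induction on the updates, every point that the analysis puts in $C_\nu$ equals $v(1,\eta)$ for some $v\in\mathcal V_\nu$. Write $v(z,\xi)=\sum_kv_k(\xi)z^k$. We need two facts.

*(i) The degree of $v_k$ is at most $k$.* Polynomials with this property form a ring, so the property is preserved by the rules. The construction multiplies by $z$ before each multiplication by $\xi$ or $1+\xi$, which also preserves it.

*(ii) For fixed $\xi\in[-1,0]$, the polynomial $v(\cdot,\xi)$ is a convex combination of values of perturbed derivations.* The weights $1+\xi$ and $-\xi$ are nonnegative and sum to one. By separate affinity, convex combinations can be pulled out of each premise of a rule.

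By (ii), Lemma 1 on the circle $|z|=\rho$, and Cauchy's estimate,
$$|v_k(\xi)|\le2K^2e^{-\gamma k}\qquad\text{for }\xi\in[-1,0]. \tag{5}$$
Chebyshev's inequality [17] states that a real polynomial of degree at most $k$, bounded by $1$ on $[-1,0]$, has modulus at $\eta\ge0$ at most
$$T_k(1+2\eta)=\cosh\big(2k\operatorname{arcsinh}\sqrt\eta\big)\le\cosh(2k\sqrt\eta). \tag{6}$$

Since $H\ge1/\gamma$, we have $\sqrt\eta\le\gamma/4$. Applying (i), (5) and (6) to each entry gives $|v_k(\eta)|\le2K^2e^{-\gamma k/2}$. Hence, both for $\xi\in[-1,0]$ and for $\xi=\eta$,
$$\sum_{k>H}|v_k(\xi)|\le\frac{4K^2}{\gamma}e^{-\gamma H/2}\le\frac\varepsilon8. \tag{7}$$

Let $B=M^*+\varepsilon/8$ if $v$ is a frame, and $B=2K^2$ otherwise. By (ii) and Lemma 1, $|v(1,\xi)|\le B$ on $[-1,0]$. By (7), the polynomial $\sum_{k\le H}v_k(\xi)$ is bounded there by $B+\varepsilon/8$. Its degree is at most $H$, and
$$\cosh(2H\sqrt\eta)\le1+4H^2\eta\le1+\varepsilon/4 .$$
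Using (6) and (7) once more,
$$|v(1,\eta)|\le(B+\varepsilon/8)(1+\varepsilon/4)+\varepsilon/8 .$$
Since $M^*\ge1$ and $K\ge1$, this is at most $(1+\varepsilon)M^*$ in the first case and at most $4K^2$ in the second. ∎

**Proof of Theorem 2.** The sets only grow, so $G_\nu\subseteq\operatorname{conv}F_\nu(C)+\delta\mathbb B$ at each update. The algorithm is therefore an $(\eta,\delta)$-accurate analysis, and Theorem 1 applies. By Proposition 2, it remains only to bound the running time.

Fix $\nu$, and let $D\le n(n+1)$ be the dimension of its space. After the first insertion, $G=G_\nu$ has volume $\delta^D$. Its volume never exceeds $(8K^2)^D$.

Consider a later insertion, caused by $y\notin G^\eta$. There is a linear functional $\ell$ with $\ell(y)>m+\eta w$, where $[m-w,m]=\ell(G)$. The new set contains $G$ and $y$, and hence contains
$$G'=\frac1{1+\eta}\,y+\frac\eta{1+\eta}\,G .$$
On $G'$ we have $\ell>m$, so $G'$ is disjoint from $G$. The volume thus grows by a factor of at least $1+(\eta/2)^D$. It follows that $W_\nu$ has at most
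$$1+2D\,(2/\eta)^D\ln(8K^2/\delta)$$
points.

Each set has at most $(2^D\#W_\nu)^2$ generators, whose entries have $O(\log(K/\delta\eta))$ bits. Each rule has at most two premises. Linear programming is polynomial, so substituting the two choices of $\eta$ gives the stated bounds. ∎

In the next lemma, the *gain* of a completed call is the factor by which it multiplies its argument in the absence of disturbances. It includes the factor $z(t)$ of the call step.

**Lemma 2.** Let $\mathcal P_k$ be as in Section V-A, and let $0\le g\le1/25$ and $\Lambda\ge1$.

(i) Suppose that, for all factors in $[1-g,1+g]$, the gains of $A_0$ lie in $[0,1]$. Suppose also that the disturbed frames during a call $A_0(a)$ are within $\Lambda(1+|a|)$. Then $\mathcal P_k$ is $2^{O(k)}\Lambda^2$-bounded with gain margin $g$.

(ii) Suppose that, with all factors equal to $1$, $A_0$ can have a gain at most $-r$, where $0<r\le1$. Then $M^*\ge2^{2^j}$ for $k=\lceil\log_{3/2}(4/r)\rceil+j$.

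*Proof.* (i) A call of $A_{l+1}$ has six steps that scale its whole frame: its own call step, three assignments and two returns. Its gain is (4) times six factors. Since $\frac34(1.04)^6<1$, all gains lie in $[0,1]$ by induction.

Under disturbances, a call $A_l(a)$ returns $pa+e$ with $p\in[0,1]$ and $|e|\le e_l$. Here $e_0\le\Lambda$ and $e_{l+1}\le c(e_l+1)$ for an absolute constant $c$. The frames of $A_{l+1}(a)$ itself, including the arguments that it passes, are within $c(|a|+e_l+1)$. Thus all frames outside $A_0$ are within $2^{O(k)}\Lambda$, and those inside are within $2^{O(k)}\Lambda^2$.

(ii) Using the same execution in both calls turns a gain $-r$ into $-r'$, where $r'=\frac34(2r+r^2)$. We have $r'\ge\frac32r$ and $r'/2\ge(r/2)^2$. Use the first inequality until $r\ge4$, and then the second. ∎

**Proof of Theorem 3.** For the upper bounds in (a) and (c), run the algorithm with $K=M$ and $\varepsilon=1/2$ for the time allowed by Theorem 2. On a safe instance it returns an invariant with bound below $2M$. On an unsafe instance no such invariant exists.

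For each lower bound we construct a module $A_0$. For negative instances it will satisfy Lemma 2(i) with $\Lambda=2^{\mathrm{poly}}$. For positive instances it will satisfy Lemma 2(ii) with $r=2^{-\mathrm{poly}}$. Let $M$ be the bound in (i). A polynomial $j$ makes $2^{2^j}\ge2M$, which completes the reduction.

Both constructions use the familiar encoding of an integer $s$ as $(1,s,s^2)$. Adding a constant $c$ to $s$ is then the linear map
$$L_c(x_0,x_1,x_2)=(x_0,\ x_1+cx_0,\ x_2+2cx_1+c^2x_0).$$

*Part (b).* In a subset-sum game, a universal and an existential player alternately choose $c_l\in\{a_l,b_l\}$ for $l=1,\dots,N$. The existential player wins if $\sum c_l=T$. For natural numbers in binary, deciding whether this player has a winning strategy is PSPACE-complete [18].

Define modules $Q_l$ with arguments in $\mathbb R^3$:

- $Q_{N+1}(x)$ returns $x_2-8^{-N}x_0$.
- At an existential move, $Q_l(x)$ chooses $c_l$ and returns $Q_{l+1}(L_{c_l}x)$.
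- At a universal move, it returns $Q_{l+1}(L_{a_l}x)+Q_{l+1}(L_{b_l}x)$.

Each level needs at most six variables and seven steps. Completed executions of $Q_1$ correspond to existential strategies. On the argument $(1,-T,T^2)$ the result is
$$\sum_{\text{plays}}\omega_{\text{play}}\Big(\big(\textstyle\sum_lc_l-T\big)^2-8^{-N}\Big).$$
The sum ranges over the at most $2^N$ plays consistent with the strategy. Each weight is a product of at most $8N$ factors in $[0.96,1.04]$, so it lies in $[2^{-N},2^N]$.

If every strategy loses some play, the result is at least $2^{-N}-4^N8^{-N}=0$. It is at most $4^N\Sigma^2$, where $\Sigma=1+T+\sum(a_l+b_l)$. A winning strategy, with all factors equal to $1$, gives a result of at most $-8^{-N}$.

Let $A_0(x)=Q_1\big((1,-T,T^2)x\big)/(2\cdot4^N\Sigma^2)$. Its five additional factors have a product below $2$, so its gains are as required. In the modules $Q_l$, no argument depends on the result of another call. Bounds on disturbed frames therefore grow by only $2^{\mathrm{poly}}$ per level, and $\Lambda=2^{\mathrm{poly}}$.

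*Part (a).* Goldwasser, Kalai and Rothblum [19] proved that every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. Apply this to an exponentially padded EXPTIME language, and give the verifier a clock. From an instance we obtain, in polynomial time, a game with the following properties.

- Configurations are integers $0\le s<2^m$. The halting ones are $0$ (accept) and $1$ (reject). Every run halts within $2^m$ moves.
- At each move the prover chooses a bit. A given Boolean circuit then determines two successors $s_0,s_1$, and a fair public coin selects one.
- Let $\mathrm{rej}(s)$ be the least probability of rejection from $s$. At the initial configuration $\bar s$, it is at most $1/3$ for positive instances and at least $2/3$ for negative ones.

Write the circuit, the condition that $s$ is not halting, and the binary expansion of $s$ as linear equations in bits $\beta_1,\dots,\beta_N$. Combine these equations in a sufficiently large base, as in the usual reduction to subset sum. This gives integer forms
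$$d=s+a_0+\sum a_i\beta_i,\qquad s_0=\sum b_i\beta_i,\qquad s_1=\sum c_i\beta_i .$$
Their coefficients have polynomially many bits, and $s_0,s_1$ always lie in $[0,2^m)$. The choices of $\beta$ with $d=0$ yield exactly the legal successor pairs of $s$.

Put $\lambda=1-2^{-m-3}$, and define a recursive module $V$. On the argument $(1,s,s^2)$ it has two options. The first is to return $s^2$. The second is to choose the bits one at a time, updating the seven variables
$$(1,\ d,\ d^2,\ s_0,\ s_0^2,\ s_1,\ s_1^2)$$
by the maps $L_c$, and then to return
$$d^2+\tfrac\lambda2\Big(V\big(\lambda(1,s_0,s_0^2)\big)+V\big(\lambda(1,s_1,s_1^2)\big)\Big).$$
Here $1$ stands for the first coordinate of the argument, so all assignments are linear.

On encoded integers all results are nonnegative. A result is at least $1$ if $d\ne0$, or if the first option is used with $s\ne0$. Let $\kappa(s)\le2^m$ be the largest number of moves remaining from $s$. Induction on the call tree shows that every result at $s$ is at least $\lambda^{2\kappa(s)}\mathrm{rej}(s)$. Since $\lambda^{2\cdot2^m}\ge3/4$, every result at $\bar s$ is at least $1/2$ for a negative instance. For a positive instance, following an optimal prover gives a result of at most $1/3$.

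Now add disturbances to a call $V(a)$. From one recursion level to the next, the first coordinate of the argument is multiplied by $\lambda$ and changed by at most $N+O(1)$. The other two coordinates are rebuilt from it. Since $1/(1-\lambda)=2^{m+3}$, all arguments are within $2^{\mathrm{poly}}(1+|a|)$. Each result is bounded by such a quantity plus $\lambda$ times the larger modulus of the two inner results. Hence all frames are within $\Lambda'(1+|a|)$, with $\Lambda'=2^{\mathrm{poly}}$.

Finally, let
$$A_0(x)=\mu\Big(V\big((1,\bar s,\bar s^2)x\big)-x/2\Big),\qquad \mu=\frac1{\Lambda'(1+4^m)} .$$
For a negative instance its gains lie in $[0,1]$. For a positive instance it can have a gain of at most $-\mu/6$. Lemma 2 applies with $g=0$. ∎

**Proof of Proposition 3.** All undisturbed frames have entries in $[0,1]$, so $M^*=1$. Boundedness follows from Lemma 2(i). The inflated summary contains the gain $-\eta/2$. By (4), each level multiplies its modulus by at least $3/2$. ∎

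**Proof of Proposition 4.** We realize as a program the Chebyshev example used for influences in [14]. Choose $N=2^\ell$ with $h^2\le N<2h^2$. Let $\varphi(p_1,\dots,p_N)$ be the multi-affine polynomial that equals $T_h(\sum p_i/N)$ on $\{-1,1\}^N$. It is symmetric, has degree at most $h$, and is bounded by $1$ on $[-1,1]^N$. Thus $\varphi=\sum_{k\le h}\alpha_ke_k$, where $e_k$ are the elementary symmetric polynomials. Each $\alpha_k$ is a Fourier coefficient, so $|\alpha_k|\le1$.

Identify $\mathbb R^{h+1}$ with polynomials in $\tau$ modulo $\tau^{h+1}$. Let $Y_0$ multiply by $\pm\tau$. Let $Y_{l+1}(x)$ compute $y=Y_l(x)$ and return $y+Y_l(x+y)$. Then $Y_\ell$ multiplies by $\prod_{i\le N}(1+p_i\tau)-1$, where the $p_i$ are the chosen signs. The main module computes $Y_\ell(1)$ and, by one more assignment, $\Lambda\varphi(p)$. The constant $\Lambda$ is fixed below.

To prove stability, use the submultiplicative norm $\sum_k|x_k|r^k$ with $r=2^{-8\ell-2}$. For $|z|\le2$, the gains of $Y_l$ have norms at most $m_l$, where $m_0=4r$ and
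$$m_{l+1}=2^6(2m_l+m_l^2)\le2^8m_l$$
as long as $m_l\le1$. Hence $m_l\le1$ for all $l\le\ell$. As in Lemma 2(i), the disturbed frames before the last assignment have weighted norm $2^{O(\ell)}$. Their entries are therefore bounded by an integer $\Lambda=2^{O(h\ell)}$. With this choice, $M^*=\Lambda$, and the program is $(K,2)$-stable with $\log K=O(h\log h)$.

The inflated summary of $Y_0$ contains multiplication by $(1+2\eta)\tau$. The bound is then at least $\Lambda\psi(1+2\eta)$, where $\psi(p)=\varphi(p,\dots,p)$. We have $\psi(1)=1$ and
$$\psi'(1)=\tfrac N2\big(1-T_h(1-2/N)\big)=N\sin^2\!\big(h\arcsin N^{-1/2}\big)\ge\tfrac4{\pi^2}h^2 .$$
By Chebyshev's inequality, $|\psi|\le\cosh(2h\sqrt\eta)\le2$ on $[-1,1+2\eta]$. Markov's inequality [17], applied twice, gives $|\psi''|\le2h^4$ there. Therefore
$$\psi(1+2\eta)\ge1+0.8h^2\eta-4h^4\eta^2\ge1+0.4h^2\eta .\qquad∎$$

## References

[1] M. Roozbehani, A. Megretski, and E. Feron. Optimization of Lyapunov invariants in verification of software systems. arXiv:1108.5622, 2011.

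[2] M. Sharir and A. Pnueli. Two approaches to interprocedural data flow analysis. In *Program Flow Analysis: Theory and Applications*. Prentice-Hall, 1981.

[3] R. Alur, M. Benedikt, K. Etessami, P. Godefroid, T. Reps, and M. Yannakakis. Analysis of recursive state machines. *ACM TOPLAS*, 27(4), 2005.

[4] M. Müller-Olm and H. Seidl. Precise interprocedural analysis through linear algebra. In *Proc. POPL*, 2004.

[5] H. Seidl, A. Flexeder, and M. Petter. Interprocedurally analysing linear inequality relations. In *Proc. ESOP*, 2007.

[6] P. Cousot and N. Halbwachs. Automatic discovery of linear restraints among variables of a program. In *Proc. POPL*, 1978.

[7] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[8] S. V. Raković, E. C. Kerrigan, K. I. Kouramas, and D. Q. Mayne. Invariant approximations of the minimal robust positively invariant set. *IEEE Trans. Automatic Control*, 50(3), 2005.

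[9] N. Athanasopoulos, K. Smpoukis, and R. M. Jungers. Invariant sets analysis for constrained switching systems. *IEEE Control Systems Letters*, 1(2), 2017.

[10] V. Yu. Protasov. The joint spectral radius and invariant sets of linear operators. *Fundam. Prikl. Mat.*, 2(1), 1996.

[11] G. Rote. The maximum number of minimal dominating sets in a tree. In *Proc. SODA*, 2019.

[12] M. Rosenfeld. It is undecidable whether the growth rate of a given bilinear system is 1. arXiv:2201.07630, 2022.

[13] V. Bui. Growth of bilinear maps III: Decidability. arXiv:2201.09850, 2022.

[14] Y. Filmus, H. Hatami, N. Keller, and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.*, 214, 2016.

[15] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 51(4), 2004.

[16] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Computing*, 35(4), 2006.

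[17] T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[18] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243, 2015.

[19] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *J. ACM*, 62(4), 2015.
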